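\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}[2]{W^{(#1)}_{#2}}
\newcommand{\bs}[2]{v^{(#1)}_{#2}}
\newtheorem{proposition}{Proposition}

\title{Characterizing Equivariant NF-Layers by Merging Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Zhou et al.\ that \emph{NF-Layers} are exactly the linear maps on the weight space of a feedforward network that commute with neuron permutations. The proof rests on one observation: when the input has a single nonzero entry, merging all the neurons of each layer that a given output entry does not touch has the same effect as a permutation. By linearity, each output is then a linear function of a small summary network, whose weights and biases are the terms of the NF-Layer. The argument needs no list of orbits, dimension count or representation theory, and it treats weights, biases, channels and all widths together. It also applies to convolutional weights, invariant layers and the setting where only hidden neurons are permuted.
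\end{abstract}

\section{Introduction}
\label{sec:intro}

Reordering the hidden neurons of a network changes its weights but preserves the function it computes~\citep{hecht}. Models that take weights as input, known as \emph{neural functionals}, are therefore often built from layers that commute with such reorderings. Zhou et al.~\citep{nfn} introduced a layer of this kind, the NF-Layer, which combines row sums, column sums and individual entries of its input. Their main theorem~\citep[Proposition~1]{nfn} states that this layer is equivariant and that it expresses every linear equivariant map.

Most of the work in the theorem lies in the second claim. We derive it from a single identity (Eq.~\ref{eq:key}), which writes an arbitrary linear equivariant map as an NF-Layer with explicit parameters. The proof is self-contained. Besides linearity and matrix multiplication, it uses only that a permutation can send two distinct points to any two distinct points.

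\textbf{Relation to earlier proofs.} The original proof sorts pairs of input and output indices into 22 types of orbit, and then rewrites the sums over these orbits in terms of row and column sums. The simplest alternative we know is that of Sverdlov et al.~\citep{schur}, given for hidden neuron permutations. It decomposes the weight space into summands, establishes that they are absolutely irreducible, determines which are isomorphic, and applies Schur's lemma. Both proofs classify the ways in which one part of the weight space can influence another. The proof below has no such step. In particular, it never asks whether an input and an output lie in the same, adjacent or distant layers.

\section{Equivariant neural functionals via merging}

Sec.~\ref{sec:prelim} fixes notation, Sec.~\ref{sec:equiv} states and proves the theorem, and Sec.~\ref{sec:inv} treats invariant layers.

\subsection{Preliminaries}
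\label{sec:prelim}

Fix a depth $L\geq 1$ and widths $n_0,\dots,n_L\geq 1$. A weight-space feature $U=(W,v)\in\calU^c$ consists of an $n_s\times n_{s-1}$ array $W^{(s)}$ and a length-$n_s$ array $v^{(s)}$ for each $s=1,\dots,L$, all with entries in $\R^c$. We write $U_\alpha=\wt{i}{jk}$ for the index $\alpha=(i,j,k)$, and $U_\alpha=\bs{i}{j}$ for $\alpha=(i,j)$. Both indices \textbf{touch} neuron $j$ of layer $i$, and the first also touches neuron $k$ of layer $i-1$. Thus \emph{an index touches at most one neuron in each layer}. We write $\bar\alpha$ for the first index in the array of $\alpha$, that is, $(i,1,1)$ or $(i,1)$.

The \textbf{neuron permutation} (NP) group is $\calS=S_{n_0}\times\dots\times S_{n_L}$. It acts on indices by $\sigma(i,j,k)=(i,\sigma_i(j),\sigma_{i-1}(k))$ and $\sigma(i,j)=(i,\sigma_i(j))$, and on features by $(\sigma U)_{\sigma\alpha}=U_\alpha$. A map $T:\calU^{c_i}\to\calU^{c_o}$ is $\calS$\textbf{-equivariant} if $T(\sigma U)=\sigma T(U)$, or in entries,
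\begin{equation}
\label{eq:equivariance}
T(\sigma U)_{\sigma\alpha}=T(U)_\alpha\qquad\text{for all }\sigma,\,U,\,\alpha .
\end{equation}

We will apply general matrices to the neurons. If $M=(M_0,\dots,M_L)$ is a tuple of real matrices and $M_s$ has $n_s$ columns, let
\begin{equation}
\label{eq:action}
MU=\left(M_sW^{(s)}M_{s-1}^\top,\; M_sv^{(s)}\right)_{s=1}^L .
\end{equation}
This is a feature of a network whose widths are the row counts of the $M_s$. It is linear in $U$, and $N(MU)=(NM)U$ with products taken layer by layer. Let $e_p$ denote a standard basis vector and $\one$ the all-ones vector. Identifying $\sigma_s$ with the matrix $e_p\mapsto e_{\sigma_s(p)}$ makes $\sigma U$ a special case of Eq.~\ref{eq:action}.

\subsection{Equivariant NF-Layers}
\label{sec:equiv}

Let $\star$ denote summation over an index. Up to the names of its parameters, the NF-Layer $H:\calU^{c_i}\to\calU^{c_o}$ of~\citep[Appendix~B.1]{nfn} is
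\begin{equation}
\label{eq:layer}
\begin{aligned}
H(U)_{(i,j,k)}={}&\sum_s\left(a_1^{i,s}\wt{s}{\star,\star}+a_2^{i,s}\bs{s}{\star}\right)
+b_1^i\wt{i}{\star,k}+b_2^i\wt{i-1}{k,\star}+b_3^i\bs{i-1}{k}\\
&+c_1^i\wt{i}{j,\star}+c_2^i\wt{i+1}{\star,j}+c_3^i\bs{i}{j}+d^i\wt{i}{jk},\\[2pt]
H(U)_{(i,j)}={}&\sum_s\left(a_3^{i,s}\wt{s}{\star,\star}+a_4^{i,s}\bs{s}{\star}\right)
+c_4^i\wt{i}{j,\star}+c_5^i\wt{i+1}{\star,j}+c_6^i\bs{i}{j}.
\end{aligned}
\end{equation}
The parameters are arbitrary $c_o\times c_i$ matrices, and terms in $W^{(0)}$, $v^{(0)}$ or $W^{(L+1)}$ are dropped. Using averages in place of sums only rescales the parameters.

The terms of Eq.~\ref{eq:layer} are themselves the weights and biases of a small network. For an index $\alpha$, define the tuple $R^\alpha$ by
\[
R^\alpha_s=\begin{bmatrix}\one^\top\\ e_r^\top\end{bmatrix}\ \text{ if $\alpha$ touches neuron $r$ of layer $s$},
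\qquad
R^\alpha_s=\one^\top\ \text{ if it touches none}.
\]
We call $R^\alpha U$ the \textbf{summary} of $U$ at $\alpha$. For $\alpha=(i,j,k)$, it consists of
\[
\begin{bmatrix}\wt{i-1}{\star,\star}\\[2pt] \wt{i-1}{k,\star}\end{bmatrix},\quad
\begin{bmatrix}\wt{i}{\star,\star}&\wt{i}{\star,k}\\[2pt] \wt{i}{j,\star}&\wt{i}{jk}\end{bmatrix},\quad
\begin{bmatrix}\wt{i+1}{\star,\star}&\wt{i+1}{\star,j}\end{bmatrix},\quad
\begin{bmatrix}\bs{i-1}{\star}\\[2pt] \bs{i-1}{k}\end{bmatrix},\quad
\begin{bmatrix}\bs{i}{\star}\\[2pt] \bs{i}{j}\end{bmatrix},
\]
and the total of every other array. For $\alpha=(i,j)$, the entries involving $k$ are absent. These are exactly the terms of Eq.~\ref{eq:layer}, so that definition reads
\begin{equation}
\label{eq:compact}
H(U)_\alpha=\Lambda_{\bar\alpha}(R^\alpha U),
\end{equation}
with one arbitrary linear map $\Lambda_{\bar\alpha}$ from summaries to $\R^{c_o}$ for each output array. The parameters $a,b,c,d$ are the coefficients of these maps.

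\begin{proposition}[Zhou et al.~\citep{nfn}]
\label{prop:main}
Every NF-Layer $H:\calU^{c_i}\to\calU^{c_o}$ is $\calS$-equivariant, and every linear $\calS$-equivariant map $T:\calU^{c_i}\to\calU^{c_o}$ is an NF-Layer.
\end{proposition}

\begin{proof}
Since $\one^\top\sigma_s=\one^\top$ and $e_{\sigma_s(r)}^\top\sigma_s=e_r^\top$, we have $R^{\sigma\alpha}\sigma=R^\alpha$. Also $\overline{\sigma\alpha}=\bar\alpha$, so Eq.~\ref{eq:compact} satisfies Eq.~\ref{eq:equivariance}.

Conversely, let $T$ be linear and equivariant, and fix $\alpha$. Put $Q_s=\begin{bmatrix}e_{n_s}& e_1-e_{n_s}\end{bmatrix}$ in the layers that $\alpha$ touches, and $Q_s=e_{n_s}$ in the others. The product $QR^\alpha$ merges the untouched neurons of each layer:
\begin{equation}
\label{eq:merge}
Q_sR^\alpha_s\,e_p=
\begin{cases}
e_1&\text{if $\alpha$ touches neuron $p$ of layer $s$},\\
e_{n_s}&\text{otherwise}.
\end{cases}
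\end{equation}
We claim that for every $U$,
\begin{equation}
\label{eq:key}
\boxed{\,T(U)_\alpha=T(QR^\alpha U)_{\bar\alpha}\,}
\end{equation}
As $Q$ depends only on $\bar\alpha$, this is Eq.~\ref{eq:compact} with $\Lambda_{\bar\alpha}(X)=T(QX)_{\bar\alpha}$.

Both sides of Eq.~\ref{eq:key} are linear in $U$, so we may assume that $U$ vanishes outside one index $\beta$. In each layer $s$, the indices $\alpha$ and $\beta$ together touch at most two neurons. If they touch two, then $n_s\geq2$ and Eq.~\ref{eq:merge} sends them to the distinct neurons $1$ and $n_s$. Hence some permutation $\sigma_s$ agrees with $Q_sR^\alpha_s$ on the touched neurons. Agreement on the neurons of $\alpha$ gives $\sigma\alpha=\bar\alpha$. Agreement on those of $\beta$ gives $\sigma U=QR^\alpha U$, because for this $U$, Eq.~\ref{eq:action} uses only the columns of $M$ at the neurons of $\beta$. So Eq.~\ref{eq:key} is an instance of Eq.~\ref{eq:equivariance}.
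\end{proof}

Deleting the bias arrays throughout proves the weights-only version in~\citep{nfn}.

\textbf{Reading off the parameters.} The formula for $\Lambda_{\bar\alpha}$ is explicit. For example, write $n=n_i$ and $m=n_{i-1}$, and let $t_{pq}$ be the coefficient of $\wt{i}{pq}$ in $T(U)_{(i,1,1)}$. Then
\[
a_1^{i,i}=t_{nm},\qquad b_1^i=t_{n1}-t_{nm},\qquad c_1^i=t_{1m}-t_{nm},\qquad d^i=t_{11}-t_{1m}-t_{n1}+t_{nm}.
\]
If all widths are at least $2$, then every $R^{\bar\alpha}_sQ_s$ is an identity matrix. Eq.~\ref{eq:compact} then forces $\Lambda_{\bar\alpha}(X)=H(QX)_{\bar\alpha}$, so the parameters are unique. In this case, counting them in Eq.~\ref{eq:layer} shows that the linear equivariant maps form a space of dimension $(4L^2+10L-4)\,c_ic_o$.

\textbf{Convolutional weights.} Eq.~\ref{eq:action} only forms linear combinations of entries within one array. Each array may therefore take its entries in its own vector space, such as the filters of a given size. The proof is unchanged, and the parameters become linear maps between these spaces.

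\textbf{Hidden neuron permutations.} To hold the input and output neurons fixed, we take $R^\alpha_s=Q_s=I$ in those two layers. Appendix~\ref{app:hnp} gives the statement and proof.

\subsection{Invariant NF-Layers}
\label{sec:inv}

The invariant NF-Layer $P$ of~\citep{nfn} returns the total of each array, so $P(U)=RU$ with $R_s=\one^\top$ in every layer. Take $Q_s=e_{n_s}$ in every layer. If $U$ vanishes outside one index, then $QRU=\sigma U$ for any $\sigma$ that sends each touched neuron to the last neuron of its layer. By linearity, every linear invariant map $f$ satisfies $f(U)=f(QP(U))$ for all $U$, and so factors through $P$.

\section{Related work}

Linear permutation equivariant layers have been characterized for sets~\citep{deepsets}, arrays with independently permuted axes~\citep{hartford}, graphs~\citep{maron} and relational data~\citep{graham}. The usual method ties matrix entries along orbits of index pairs~\citep{sharing}, and Zhou et al.~\citep{nfn} apply it to weight spaces. For hidden neuron permutations, Navon et al.~\citep{dws} construct layers for each pair of arrays and show that they span by counting dimensions. Sverdlov et al.~\citep{schur} simplify this with the representation theory described in Section~\ref{sec:intro}. Zhou, Finn and Harrison~\citep{unf} handle more general weight spaces by combining the block decomposition of~\citep{dws} with bases indexed by set partitions, following~\citep{maron}.

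Several ingredients of our proof are known. Reducing an equivariant map to one output coordinate per orbit is standard; see for example Sannai et al.~\citep{sannai}. Moving a pair $(\alpha,\beta)$ by one permutation is the principle behind parameter sharing~\citep{sharing}. Treating each symmetric group separately underlies the Kronecker product constructions of~\citep{hartford,pearce}. The column $e_1-e_{n_s}$ of $Q_s$ performs the subtraction that puts a Deep Sets layer in the form $\lambda I+\gamma\one\one^\top$~\citep{deepsets}, which is the smallest case of the passage from the orbit basis to the diagram basis~\citep{godfrey}. Our contribution is to apply the non-invertible map $QR^\alpha$ to the whole network, so that Eq.~\ref{eq:key} replaces both the enumeration of orbits and the rewriting of their sums. We are not aware of this argument in earlier work.

\section{Conclusion}

Each output of a linear equivariant map sees its input only through a summary network of width at most two, and the NF-Layer is the general linear function of that summary. This proves the characterization of Zhou et al.\ in full and accounts for each term in their formula.

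\textbf{Limitations and future work.} The proof needs every index to touch at most one neuron per layer. Recurrent weights violate this: merging can move an off-diagonal entry onto the diagonal, which no permutation does. Such weight spaces are covered by~\citep{unf}, and a merging proof for them would need a richer summary.

\appendix

\section{The HNP setting}
\label{app:hnp}

The \textbf{hidden neuron permutation} (HNP) group $\tilde\calS$ consists of those $\sigma\in\calS$ for which $\sigma_0$ and $\sigma_L$ are the identity. Zhou et al.~\citep[Appendix~C]{nfn} describe its equivariant layers by four tables of parameter sharing. Summaries describe them in one formula.

Let $\tilde R^\alpha_s=R^\alpha_s$ for $0<s<L$, and $\tilde R^\alpha_s=I$ for $s\in\{0,L\}$. Obtain $\tilde\alpha$ from $\alpha$ by replacing each \emph{hidden} neuron that it touches with neuron $1$ of the same layer.

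\begin{proposition}
A linear map $T:\calU^{c_i}\to\calU^{c_o}$ is $\tilde\calS$-equivariant if and only if there are linear maps $\Lambda_{\tilde\alpha}$ such that $T(U)_\alpha=\Lambda_{\tilde\alpha}(\tilde R^\alpha U)$ for all $U$ and $\alpha$.
\end{proposition}

\begin{proof}
For $\sigma\in\tilde\calS$ we have $\tilde R^{\sigma\alpha}\sigma=\tilde R^\alpha$ and $\widetilde{\sigma\alpha}=\tilde\alpha$, so maps of this form are equivariant.

Conversely, fix $\alpha$. Let $\tilde Q_s=Q_s$ in the hidden layers and $\tilde Q_s=I$ in the other two, so that $\tilde Q$ depends only on $\tilde\alpha$. For $U$ vanishing outside one index, choose $\sigma_s$ in the hidden layers as in the proof of Proposition~\ref{prop:main}, and let $\sigma_0$ and $\sigma_L$ be the identity. Then $\sigma\in\tilde\calS$, $\sigma\alpha=\tilde\alpha$ and $\sigma U=\tilde Q\tilde R^\alpha U$. Hence $T(U)_\alpha=T(\tilde Q\tilde R^\alpha U)_{\tilde\alpha}$, and by linearity this holds for all $U$. Take $\Lambda_{\tilde\alpha}(X)=T(\tilde QX)_{\tilde\alpha}$.
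\end{proof}

\textbf{Number of parameters.} For $L\geq2$, the indices $\tilde\alpha$ are those of a network whose hidden widths are all $1$, and there are $N=n_0+2n_L+2L-3$ of them. A summary has hidden widths at most $2$, and so at most $4N$ entries. The layer therefore has at most $4N^2c_ic_o$ scalar parameters, which recovers the bound $O\!\left(c_ic_o(L+n_0+n_L)^2\right)$ of~\citep{nfn}.

\end{document}
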